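# On the Size of Coresets for Fuzzy $K$-Means: The Exponent Depends on the Fuzzifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small an $\epsilon$-coreset for fuzzy $K$-means can be. The number of clusters $K\ge2$ and the fuzzifier $m>1$ are fixed, the dimension is unrestricted, and a coreset may consist of arbitrary points with positive real weights. First, we construct data sets that require $\epsilon^{-4/3}$ points, up to logarithmic factors. Second, for $m<9/8$, we construct data sets that require $\Omega(\epsilon^{-2/(4m-3)})$ points. Third, we prove that $\epsilon^{-\max\{4/3,\,2/m\}}$ points always suffice, up to factors polylogarithmic in $1/\epsilon$. Hence the optimal exponent is $4/3$ for every $m\ge3/2$, while both the lower and the upper exponent are $2-\Theta(m-1)$ as $m\to1$.

## 1 Introduction

The fuzzy $K$-means objective is due to [Dunn, 1973] and [Bezdek et al., 1984]. Its first coresets were given by [Blömer et al., 2016]. We ask how far the dependence of their size on the accuracy can be reduced by any construction.

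### 1.1 Fuzzy $K$-Means Costs

**Definition 1 (Costs).** Let $m>1$. For a list $C=(\mu_k)_k$ of means in $\mathbb R^D$ and a finite weighted set $X\subset\mathbb R^D\times\mathbb R_{>0}$, let
$$\phi_x(C)=\min\Big\{\sum_k r_k^m\|x-\mu_k\|^2 \;\Big|\; r_k\ge0,\ \sum_kr_k=1\Big\},\qquad \phi_X(C)=\sum_{(x,w)\in X}w\,\phi_x(C).$$

We write $\rho=m-1$ and $p=1/\rho$. If all $a_k=\|x-\mu_k\|^2$ are positive, the optimal memberships are $r_k=a_k^{-p}/\sum_la_l^{-p}$. Therefore
$$\phi_x(C)=G(a),\qquad\text{where } G(a)=\Big(\sum_ka_k^{-p}\Big)^{-\rho}.$$
We set $G(a)=0$ if some $a_k$ vanishes. Then $G$ is continuous and homogeneous of degree one.

For at most $K$ means, $K^{-\rho}\min_ka_k\le G(a)\le\min_ka_k$. Thus the $K$-means cost $\mathrm{km}_X(C)=\sum w\,d(x,C)^2$ satisfies
$$\mathrm{km}_X(C)\le K^{\rho}\phi_X(C).\tag{1}$$

### 1.2 Coresets

**Definition 2 (Coreset).** A finite set $S\subset\mathbb R^D\times\mathbb R_{>0}$ is a $(K,\epsilon)$-coreset of $X$ if $|\phi_S(C)-\phi_X(C)|\le\epsilon\,\phi_X(C)$ for all $C$ with at most $K$ means. Let $s_{K,m}(\epsilon)$ be the least $s$ such that every $X$, in every dimension, has a $(K,\epsilon)$-coreset of size at most $s$.

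By continuity, it makes no difference whether means may coincide.

### 1.3 Earlier Work

For $N$ unweighted points, [Blömer et al., 2016] obtain coresets for balanced solutions of size $\mathcal O(\log N(\log\log N)^2DK^{4m}m^2\epsilon^{-7})$, where $m\ge2$ is an integer. The later version [Blömer et al., 2018] covers all solutions and all real $m>1$, with size $\mathcal O(\log N(\log\log N)^2DK^{4m-1}\epsilon^{-3})$. Its definition admits points outside $X$, but both constructions sample from $X$, following [Chen, 2009]. For classical $K$-means, the optimal size of coresets drawn from $X$ is $\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\}$ up to logarithmic factors (see [Hu et al., 2026]).

No construction that stays inside $X$ can beat the exponent $2$. This follows from the standard simplex example (cf. [Cohen-Addad et al., 2022]). Let $X=\{e_1,\dots,e_N\}$, suppose that $S\subseteq X$ omits at least half of the points, and let $u$ be the normalized sum of the omitted points. The single means $u$ and $-u$ have equal costs on $S$, but costs $2N\mp2\sqrt{N-|S|}$ on $X$. For a coreset this is impossible if $N<1/(2\epsilon^2)$.

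## 2 Our Contribution

Throughout, $K\ge2$ and $m>1$ are fixed, and $\epsilon$ is sufficiently small. All constants may depend on $K$ and $m$, including exponents of logarithms. They never depend on $N$ or $D$. Our three theorems combine as follows.

**Corollary 3.** *For fixed $K\ge2$ and $m>1$,*
$$\epsilon^{-\max\{\frac43,\frac2{4m-3}\}}\log^{-\mathcal O(1)}(1/\epsilon)\;\le\;s_{K,m}(\epsilon)\;\le\;\epsilon^{-\max\{\frac43,\frac2m\}}\log^{\mathcal O(1)}(1/\epsilon).$$

This determines the exponent for $m\ge3/2$, and so for every fuzzifier considered in [Blömer et al., 2016]. It also shows that the exponent is not the same for all fuzzifiers. It is always below $2$, but exceeds $4/3$ for $m<9/8$ and approaches $2$ at a linear rate as the clustering becomes hard.

We do not determine the exact exponent for $1<m<3/2$. Our upper bound is an existence result. Unlike the bounds of Blömer et al., it is not claimed to be polynomial in $K$.

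Sections 3 and 4 present the lower bounds, and Section 5 presents the upper bound. The proofs are in the appendices.

## 3 A Lower Bound for Every Fuzzifier

**Theorem 4.** *Let $m>1$. For every sufficiently small $\epsilon$ there is an unweighted set $X$, of size and dimension $\mathcal O(\epsilon^{-4/3})$, such that every $(2,\epsilon)$-coreset of $X$ has size $\Omega(\epsilon^{-4/3}/\log^{12}(1/\epsilon))$.*

*Proof.* See Appendix B. ∎

Each data point encodes an entry of a sign matrix twice, once in few coordinates and once in many. Queries with two means can test polynomials of degree four. Since weights are positive, these tests force the two encodings to agree approximately on the coreset as well. A small coreset would then give too short a description of the matrix.

## 4 A Stronger Lower Bound for Small Fuzzifiers

**Theorem 5.** *Let $1<m<9/8$. For every sufficiently small $\epsilon$ there is an unweighted set $X$, of size and dimension $\mathcal O(\epsilon^{-2})$, such that every $(2,\epsilon)$-coreset of $X$ has size at least $\epsilon^{-2/(4m-3)}$.*

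*Proof.* See Appendix C. ∎

Here $X$ is a subset of a Boolean cube. We use the middle Fourier level of the cube, an idea taken from the subspace sketch bounds of [Li et al., 2021]. For fuzzy costs, the corresponding eigenvalue is governed by two complex branch points at distance $\Theta(m-1)$ from the real axis.

## 5 A Coreset with Moved Points

**Theorem 6.** *Fix $K\ge2$ and $m>1$, and let $\gamma=\max\{4/3,2/m\}$. For every sufficiently small $\epsilon$, every finite weighted set in $\mathbb R^D$ has a $(K,\epsilon)$-coreset of size at most $\epsilon^{-\gamma}\log^{\mathcal O(1)}(1/\epsilon)$.*

*Proof.* See Appendix D. ∎

We repeatedly perturb the weights of $n$ points until half of them are negligible. A subspace of dimension about $\sqrt n$ is handled by choosing the perturbation carefully. Outside this subspace, we move the points to cancel most of the linear part of the error.

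For the analysis, we write the fuzzy cost as an integral of products of complex powers of distances. Up to logarithms and polynomial factors in the frequency $\omega$, such a product has weight $e^{-\pi\rho|\omega|/2}$ and causes an error of at most $\min\{n^{-1/2},\,n^{-3/4}e^{\pi|\omega|/4}\}$. The two exponential rates balance at $m=3/2$.

Several ingredients have precedents. Rings are used by [Chen, 2009]. Separating a subspace from a residual is used by [Feldman et al., 2013] and [Sohler and Woodruff, 2018]. Halving by means of Hilbert space embeddings and tensor powers is used by [Phillips and Tai, 2020] and [Karnin and Liberty, 2019].

## A Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $P_V$ for the orthogonal projection onto $V$.

**Lemma 7.** *The function $x\mapsto\sqrt{\phi_x(C)}$ is $1$-Lipschitz. For $x\notin C$ we have $\partial_kG(a)=r_k^m$ and $\nabla\phi_x=2\sum_kr_k^m(x-\mu_k)$, and the Hessian has norm at most $4p+6$.*

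*Proof.* For fixed $r$, the function $(\sum_kr_k^m\|x-\mu_k\|^2)^{1/2}$ is $1$-Lipschitz. So is the minimum over $r$. The first derivatives follow from $r_k^\rho=\phi_x/a_k$. With $b_k=(x-\mu_k)/a_k$ and $\bar b=\sum_kr_kb_k$, differentiating again gives
$$\nabla^2\phi_x=2\sum_kr_k^m\,\mathrm{Id}-4(p+1)\phi_x\sum_kr_k(b_k-\bar b)(b_k-\bar b)^T.$$
Finally, $\phi_x\sum_kr_k\|b_k\|^2=\sum_kr_k^m\le1$. ∎

**Lemma 8.** *There is an absolute constant $c>0$ with the following property. Let $\psi\le\|\cdot\|$ be a seminorm on $\mathbb R^N$ whose mean $E$ over $\{\pm1\}^N$ is at least $1/c$. If $\mathcal B\subset\mathbb R^N$ and $\log|\mathcal B|\le cE^2$, then some $\sigma\in\{\pm1\}^N$ satisfies $\psi(\sigma-B)\ge E/2$ for all $B\in\mathcal B$.*

*Proof.* By [Talagrand, 1988], a convex $1$-Lipschitz function of uniform signs deviates from its mean by $t$ or more with probability $\mathcal O(e^{-\Omega(t^2)})$. The function $\psi(\sigma-B)$ has mean at least $E$, since $2\psi(\sigma)\le\psi(\sigma-B)+\psi(-\sigma-B)$. Take a union bound over $\mathcal B$. ∎

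**Lemma 9.** *Let $\sigma$ be a standard Gaussian vector in a subspace of $\mathbb R^I$, where $|I|\le n$. The expectation of a seminorm of $\sigma$ is at most that for a standard Gaussian vector in all of $\mathbb R^I$. Moreover, for vectors $a_i,b_i$ in Hilbert spaces,*
$$\mathbb E\Big\|\sum_i\sigma_ia_ib_i^T\Big\|\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum_i\|b_i\|^2a_ia_i^T\Big\|,\ \Big\|\sum_i\|a_i\|^2b_ib_i^T\Big\|\Big\}^{1/2}.$$

*Proof.* The first statement is Jensen's inequality. The second then follows from the bound for matrix Gaussian series [Tropp, 2015, Theorem 4.1.1], applied in the spans of the $a_i$ and of the $b_i$. ∎

Both lower bounds start by mapping the coreset into a unit ball.

**Lemma 10.** *Let $X$ consist of at most $N$ unweighted unit vectors in a subspace $V\subset\mathbb R^D$, where $D>N+\dim V$. Let $\nu_X$ put mass $1/N$ on each of them. Suppose that $X$ has a $(2,\epsilon)$-coreset $S$ with $|S|\le N$. Then there is a positive measure $\nu_S$ on the unit ball of $V$, with at most $|S|$ atoms and mass at most $2$, such that*
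$$\Big|\int G(1-\langle u_1,x\rangle,\,1-\langle u_2,x\rangle)\,d(\nu_S-\nu_X)\Big|\le2\epsilon\tag{2}$$
*for all $u_1,u_2$ in that ball.*

*Proof.* Choose a unit vector $o$ orthogonal to $V$ and to all points of $S$. Let $\mu_k=u_k+\sqrt{1-\|u_k\|^2}\,o$. For $x\perp o$,
$$\|x-\mu_k\|^2=(1+\|x\|^2)(1-\langle u_k,\tilde x\rangle),\qquad\text{where }\tilde x=\frac{2P_Vx}{1+\|x\|^2}.$$
We have $\|\tilde x\|\le1$, and $\tilde x=x$ on $X$. For each $(x,w)\in S$, put mass $w(1+\|x\|^2)/(2N)$ on $\tilde x$. The two integrals are then $\phi_S(C)/(2N)$ and $\phi_X(C)/(2N)\le2$. This proves (2). The coreset property for $u_1=u_2=0$ bounds the mass by $1+\epsilon$. ∎

## B Proof of Theorem 4

### B.1 Testing Polynomials

**Claim 11.** *In Lemma 10, let $\nu=\nu_S-\nu_X$ and $\delta=\epsilon\log^8(1/\epsilon)$. For $1\le j\le4$ and unit vectors $v_1,\dots,v_j\in V$,*
$$\int\langle v_1,x\rangle\cdots\langle v_j,x\rangle\,d\nu=\mathcal O(\delta).$$

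*Proof.* We first show that, for each $j\ge1$, some $j$-th derivative of $G$ at $(1,1)$ is nonzero. For $j=1,2$ this follows from
$$G(1-t,1-t)=2^{-\rho}(1-t),\qquad G(1-t,1+t)=2^{-\rho}\Big(1-\frac{p+1}2t^2+\dots\Big).$$
For $j\ge3$, the derivatives of order $j-1$ are homogeneous of degree $2-j\ne0$. By Euler's identity, they would all vanish at $(1,1)$ if those of order $j$ did.

Hence there are $\beta_1,\beta_2\in[-1,1]$ such that $g(t)=G(1-\beta_1t,1-\beta_2t)$ has $g^{(j)}(0)\ne0$. For a unit vector $v\in V$, let $H(t)=\int g(t\langle v,x\rangle)\,d\nu$. There is a constant $t_0\in(0,1]$ such that $H$ is holomorphic and $\mathcal O(1)$ for $|t|\le2t_0$. By (2), $|H|\le2\epsilon$ on $[-t_0,t_0]$.

So the Taylor polynomial of $H$ of degree $\lceil\log_2(1/\epsilon)\rceil$ is $\mathcal O(\epsilon)$ on this interval. Applying Markov's inequality for derivatives of polynomials $j$ times gives
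$$g^{(j)}(0)\int\langle v,x\rangle^j\,d\nu=H^{(j)}(0)=\mathcal O(\epsilon\log^{2j}(1/\epsilon)).$$
The claim follows by polarization. ∎

### B.2 The Data Sets

Let $q=\lfloor(c_0/\delta)^{1/3}\rfloor$ for a small constant $c_0>0$, and let $N=q^4$. Consider a sign matrix $\sigma$ whose rows and columns are indexed by $[q]^2$. In $V=(\mathbb R^q)^4\oplus(\mathbb R^{q^2})^2$, let
$$X_\sigma=\Big\{\tfrac1{\sqrt6}(e_a,e_b,e_c,e_d,\ e_a\otimes e_b,\ e_c\otimes e_d)\;\Big|\;\sigma_{ab,cd}=1\Big\}.$$
We embed $V$ in dimension $D=N+\dim V+1$.

For $x\in V$, write $\sqrt6\,x=(y_1,y_2,y_3,y_4,z_1,z_2)$. Set $Z_1=y_1\otimes y_2$ and $Z_2=y_3\otimes y_4$. If $J$ is the all-ones matrix, then for $X=X_\sigma$,
$$\int Z_1Z_2^T\,d\nu_X=\frac{J+\sigma}{2N}.\tag{3}$$

### B.3 Analysis

**Claim 12.** *If $X_\sigma$ has a $(2,\epsilon)$-coreset of size at most $s\le N$, then there is a matrix $M$ with $\mathcal O(s)$ nonzero entries, all in $[0,2]$, such that*
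$$\Big\|M-\frac{J+\sigma}{2N}\Big\|_*=\mathcal O\big(q^2\delta+\sqrt{q\delta}\big).$$

*Proof.* The polynomial $\|z_k-Z_k\|^2$ vanishes on $X_\sigma$. It is a sum of $\mathcal O(q^2)$ monomials of degree between two and four, with bounded coefficients. By Claim 11,
$$\int\|z_k-Z_k\|^2\,d\nu_S=\mathcal O(q^2\delta)\qquad(k=1,2).\tag{4}$$
Now integrate the identity
$$Z_1Z_2^T=(z_1-Z_1)(z_2-Z_2)^T-z_1z_2^T+z_1Z_2^T+Z_1z_2^T$$
against $\nu$. Since $\nu_S$ is positive, (4) and Cauchy–Schwarz bound the nuclear norm of the first integral by $\mathcal O(q^2\delta)$. By Claim 11, all columns of the second and third integrals, and all rows of the fourth, have norm $\mathcal O(\delta)$. Therefore
$$\Big\|\int Z_1Z_2^T\,d\nu\Big\|_*=\mathcal O(q^2\delta).\tag{5}$$

Round each coordinate $t$ of $y=(y_1,\dots,y_4)$ to the nearest $\bar t\in\{0,1\}$. We have $(t-\bar t)^2\le4t^2(1-t)^2$, and the right side vanishes on $X_\sigma$. So Claim 11 gives $\int\|y-\bar y\|^2d\nu_S=\mathcal O(q\delta)$.

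Define $\bar Z_1,\bar Z_2$ from $\bar y$, and let $M=\int\bar Z_1\bar Z_2^Td\nu_S$. Since $\|y\|^2\le6$, the vector $\bar y$ has at most $24$ ones. Thus $M$ has $\mathcal O(s)$ nonzero entries. Replacing the four factors one at a time shows that $\|Z_1Z_2^T-\bar Z_1\bar Z_2^T\|_*=\mathcal O(\|y-\bar y\|)$. The integral of this bound against $\nu_S$ is $\mathcal O(\sqrt{q\delta})$. Combining this with (3) and (5) proves the claim. ∎

*Proof of Theorem 4.* Suppose that every $X_\sigma$ has a coreset of size at most $s=c_1N/\log N$, for a small constant $c_1$. Round the entries of $M$ down to multiples of $N^{-2}$, which changes $M$ by at most $1/N$ in nuclear norm. The resulting matrices $B=2NM-J$ form a set $\mathcal B$ with $\log|\mathcal B|=\mathcal O(c_1N)$.

Let $\psi=\|\cdot\|_*/q$. On $q^2\times q^2$ matrices, $\psi$ is at most the Frobenius norm. By Claim 12 and $\delta\le c_0q^{-3}$, every $\sigma$ has some $B\in\mathcal B$ with $\psi(\sigma-B)=\mathcal O(\sqrt{c_0}\,q^2+1)$.

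On the other hand, $\|\sigma\|_*\ge q^4/\|\sigma\|$, and a random sign matrix of this size has $\mathbb E\|\sigma\|=\mathcal O(q)$. Hence $\psi$ has mean $\Omega(q^2)$. For small $c_0$ and $c_1$, this contradicts Lemma 8. It remains to note that $N=\Theta(\epsilon^{-4/3}\log^{-32/3}(1/\epsilon))$. ∎

## C Proof of Theorem 5

In this section $\rho<1/8$. Let $\ell$ be the largest even integer with $2^{-(1+3.9\rho)\ell}\ge\epsilon$, and let $N=4^\ell$. Let $\mathcal Q=\{\pm1/\sqrt{2\ell}\}^{2\ell}$ and $\theta=0.95$. Define
$$g(t)=G(1-t,1+t)=(1-t^2)A(t)^{-\rho},\qquad A(t)=(1+t)^p+(1-t)^p.$$

### C.1 An Eigenvalue

The symmetric matrix $T=(g(\theta\langle u,x\rangle)/N)_{u,x\in\mathcal Q}$ is a convolution on the cube and is invariant under permutations of coordinates. It therefore acts as a scalar $\lambda$ on the Walsh characters of degree $\ell$. Expanding $(z-z^{-1})^\ell(z+z^{-1})^\ell=(z^2-z^{-2})^\ell$ gives
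$$\lambda=4^{-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell jg(t_j)=4^{-\ell}\,\ell!\,(2\theta/\ell)^\ell\,g[t_0,\dots,t_\ell].\tag{6}$$
Here $t_j=\theta(1-2j/\ell)$, and the brackets denote the divided difference.

**Claim 13.** $|\lambda|=\Omega(2^{-(1+3.8\rho)\ell}/\ell)$.

*Proof.* Let $\tau=\tan(\pi\rho/2)$ and $\tau'=\tan(\pi\rho)$. Consider the rectangle $|\mathrm{Re}\,t|\le0.99$, $|\mathrm{Im}\,t|\le\tau'$. A zero of $A$ satisfies $|1+t|=|1-t|$, so it is imaginary. Moreover,
$$A(\mathrm iy)=2(1+y^2)^{p/2}\cos(p\arctan y).$$
Thus the only zeros in the rectangle are the simple zeros $\pm\mathrm i\tau$. The function $g$ is holomorphic there outside the slits $\pm\mathrm i[\tau,\tau']$. On the two sides of a slit it equals $|g|e^{\pm\mathrm i\pi\rho}$. Along the slits, $|g|$ is integrable and bounded away from zero.

Let $w(t)=\prod_j(t-t_j)$. The divided difference equals $\frac1{2\pi\mathrm i}\oint g(t)\,dt/w(t)$. Push the contour to the boundary of the slit rectangle. Since $g$ is even and $w$ is odd, the two slits contribute equally. Also, $w(\mathrm iy)$ has constant argument for $y>0$. So the total contribution of the slits has modulus
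$$\frac{2\sin(\pi\rho)}\pi\int_\tau^{\tau'}\frac{|g(\mathrm iy)|}{|w(\mathrm iy)|}\,dy.\tag{7}$$

Let $U(t)=\frac1{2\theta}\int_{-\theta}^\theta\log|t-y|\,dy$. The contour has constant distance from $[-\theta,\theta]$. Comparison with a Riemann sum therefore gives $\log|w|=\ell U+\mathcal O(1)$ on the contour. Restricting (7) to $[\tau,\tau+1/\ell]$ shows that it is $\Omega(e^{-\ell U(\mathrm i\tau)}/\ell)$.

We have $U(0)=\log\theta-1$ and $U(\theta)=U(0)+\log2$. Using $\tau\le8\rho\tan(\pi/16)$, we also obtain
$$U(\mathrm i\tau)-U(0)\le\frac1{4\theta}\int_{\mathbb R}\log(1+\tau^2/y^2)\,dy=\frac{\pi\tau}{2\theta}\le3.8\rho\log2<\log2.$$
The function $U$ increases with $|\mathrm{Re}\,t|$ and, strictly, with $|\mathrm{Im}\,t|$. On the four sides of the rectangle it is thus at least $\min\{U(\mathrm i\tau'),U(\theta)\}>U(\mathrm i\tau)$. So these sides contribute exponentially less than (7). Finally, insert $\ell!\,(2\theta/\ell)^\ell\ge2^\ell e^{\ell U(0)}$ into (6). ∎

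### C.2 Analysis

*Proof of Theorem 5.* For $\sigma\in\{\pm1\}^{\mathcal Q}$, let $X_\sigma=\{x\in\mathcal Q\mid\sigma_x=1\}$, embedded in dimension $N+2\ell+1$. Suppose that every $X_\sigma$ has a coreset of size at most $s=c_1N/\ell^3$, for a small constant $c_1$.

Apply Lemma 10. Move the atoms of $\nu_S$ to a fixed $\epsilon$-net of the unit ball of size at most $(3/\epsilon)^{2\ell}$. Round their masses down to multiples of $\epsilon/N$. Let $b\in\mathbb R^{\mathcal Q}$ list the integrals of $g(\theta\langle u,\cdot\rangle)$ against the rounded measure. There are $\exp(\mathcal O(s\ell^2))=\exp(\mathcal O(c_1N/\ell))$ possible vectors $b$. Since $g$ is Lipschitz on $[-\theta,\theta]$, (2) gives
$$\|b-T(\mathbf 1+\sigma)/2\|_\infty=\mathcal O(\epsilon).$$

Let $\Pi$ be the orthogonal projection onto the characters of degree $\ell$. Then $\Pi T=\lambda\Pi$ and $\Pi\mathbf 1=0$. By Claim 13 and the choice of $\ell$,
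$$\|\Pi(\sigma-2b/\lambda)\|=\mathcal O(\epsilon\sqrt N/|\lambda|)=o\big(\sqrt{N/\ell}\big).$$
However, for uniform $\sigma$ we have $\mathbb E\|\Pi\sigma\|^2=\binom{2\ell}\ell\ge N/(2\ell+1)$. The Khintchine–Kahane inequality gives $\mathbb E\|\Pi\sigma\|=\Omega(\sqrt{N/\ell})$. For small $c_1$, this contradicts Lemma 8.

Finally, $N=\Theta(\epsilon^{-2/(1+3.9\rho)})$. For small $\epsilon$ we therefore have $s\ge\epsilon^{-2/(1+4\rho)}=\epsilon^{-2/(4m-3)}$. ∎

## D Proof of Theorem 6

### D.1 Preliminaries

The *ring* $R(x)$ of a point is the least power of two that is at least $\max\{1,\|x\|\}$. Let
$$\vartheta(x)=\frac{R(x)^2+\|x\|^2}2,\qquad\xi_R(x)=\frac{(2Rx,\ \|x\|^2-R^2)}{R^2+\|x\|^2}\in\mathbb R^{D+1}.$$
Then $\|x\|^2\le\vartheta(x)\le1+4\|x\|^2$, and $\xi_R(x)$ is a unit vector.

We order each list $C$ so that $\mu_1$ has the least norm, and set
$$\Lambda=1+\|\mu_1\|^2,\qquad f_C(x)=\frac{\phi_x(C)}{\vartheta(x)\Lambda}.$$
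For a ring $R$, let $u_k=\xi_R(\mu_k)$ and $\lambda_k=(1+\|\mu_k\|^2/R^2)/\Lambda$. If $R(x)=R$, direct expansion gives
$$\|x-\mu_k\|^2=\vartheta(x)\Lambda\lambda_k\big(1-\langle u_k,\xi_R(x)\rangle\big).\tag{8}$$
Hence $f_C(x)=F_{C,R}(\xi_R(x))$, where
$$F_{C,R}(\xi)=G\big((\lambda_k(1-\langle u_k,\xi\rangle))_k\big).$$
Since $\lambda_1\le1$, we have $0\le f_C\le2$.

A *configuration* is a finite family of points $x_i$ with masses $q_i>0$ of sum at most $1$. The *distance* between two configurations is the supremum, over all $C$ with at most $K$ means, of the absolute difference between their values $\sum_iq_if_C(x_i)$.

Our goal is to halve a configuration of $n$ points, where $n$ exceeds a suitable constant. We write $A\lesssim B$ for $A\le B\log^{\mathcal O(1)}n$, with a constant that depends only on $K$ and $m$.

### D.2 Decomposition into Waves

Let $\alpha=1/\log n$. A *frequency* is a vector $\omega\in\mathbb R^\ell$ with $1\le\ell\le K$ and $\sum_k\omega_k=0$. We write $|\omega|=\sum_k|\omega_k|$. Integrals over frequencies use $d\omega_2\cdots d\omega_\ell$, or a unit mass if $\ell=1$, and are summed over $\ell$.

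A *wave* of frequency $\omega$ is a function on the closed unit ball of the form
$$W(\xi)=\prod_{k=1}^\ell(1-\langle u_k,\xi\rangle)^{\alpha_k+\mathrm i\omega_k}.$$
Here the $u_k\in\mathbb R^{D+1}$ are unit vectors, $\alpha_k=\alpha$ for $k\ge2$, and $\alpha_1=1-(\ell-1)\alpha$. For real $\xi$ we have $|W(\xi)|\le2$. Finally, let
$$\bar\kappa(\omega)=(1+|\omega|)^{K\rho}e^{-\pi\rho|\omega|/2}.$$

**Claim 14.** *For every $C$ there are $\mathcal O(\log n)$ rings, called active, and sublists $C_R\ni\mu_1$ such that for all $x$, with $R=R(x)$,*
$$f_C(x)=h_C(R)\frac{\|x\|^2}{\vartheta(x)}+\mathbf 1[R\text{ active}]\,f_{C_R}(x)+\mathcal O(1/n).\tag{9}$$
*Here $h_C$ takes values in $[0,1]$ and changes its value $\mathcal O(1)$ times as $R$ increases. For each active $R$ there are waves $W_\omega$ and weights $|\kappa(\omega)|\lesssim\bar\kappa(\omega)$ such that, on the real unit ball,*
$$F_{C_R,R}=\int\kappa(\omega)W_\omega\,d\omega.\tag{10}$$

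*Proof.* Call $R$ active if $R\le n$, or if $n^{-m}\le\|\mu_k\|/R\le n^m$ for some $k$.

Let $R$ be inactive, and let $j$ count the means of norm less than $n^{-m}R$. If $j\ge1$, then $\phi_x(C)=j^{-\rho}\|x\|^2(1+\mathcal O(1/n))$ on the ring, and we set $h_C(R)=j^{-\rho}/\Lambda$. If $j=0$, then $\phi_x(C)\le4\Lambda$ and $f_C(x)\le8/n^2$. In this case, and on active rings, we set $h_C(R)=0$.

Let $R$ be active. Obtain $C_R$ by deleting the means with $\lambda_k>n^\rho$. Such a mean has norm at least $4R$, so on the ring its argument in $F_{C,R}$ is at least $\lambda_k/2$. It thus contributes $\mathcal O(1/n)$ to the sum of $(-p)$-th powers in $G$. The mean $\mu_1$ contributes at least $2^{-p}$. This proves (9).

For (10) we use the classical Mellin–Barnes formula. With $\beta_k=\alpha_k+\mathrm i\omega_k$, it reads
$$G(b_1,\dots,b_\ell)=\frac{(\rho/2\pi)^{\ell-1}}{\Gamma(\rho)}\int\prod_{k=1}^\ell\Gamma(\rho\beta_k)\,b_k^{\beta_k}\;d\omega_2\cdots d\omega_\ell.$$
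Indeed, this is the Mellin inversion, at $y_k=(b_1/b_k)^p$, of Dirichlet's integral
$$\int_{\mathbb R_{>0}^{\ell-1}}\Big(1+\sum_{k\ge2}y_k\Big)^{-\rho}\prod_{k\ge2}y_k^{\rho\beta_k-1}\,dy=\frac{\prod_k\Gamma(\rho\beta_k)}{\Gamma(\rho)}.$$
Substitute $b_k=\lambda_k(1-\langle u_k,\xi\rangle)$. We have $\prod_k\lambda_k^{\alpha_k}\le n^{K\rho\alpha}=\mathcal O(1)$. Stirling's formula gives $|\Gamma(\rho\beta_k)|=\mathcal O(\alpha^{-1}(1+|\omega_k|)^\rho e^{-\pi\rho|\omega_k|/2})$. Together these bound $\kappa$. ∎

**Claim 15.** *Write a wave as $W(\xi)=\sum_{j\ge0}\langle c_j,\xi^{\otimes j}\rangle$, with symmetric complex tensors $c_j$ and the bilinear pairing. In the Euclidean norm on tensors,*
$$\Big(\sum_j(j+1)^{1+\alpha}\|c_j\|^2\Big)^{1/2}\lesssim(1+|\omega|)\,e^{\pi|\omega|/4}.$$

*Proof.* Power series with the norm $(\sum_j\|c_j\|^2)^{1/2}$ form the Drury–Arveson space. We use two standard facts about it (see [Arveson, 1998]).

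1. The operators $M_a$ of multiplication by orthonormal coordinates $\xi_a$ satisfy $\sum_aM_aM_a^*\preceq\mathrm{Id}$.
2. Suppose that $w(0)=0$ and that multiplication by $w$ is a contraction. If $h$ is bounded and holomorphic on the unit disc, then multiplication by $h\circ w$ has norm at most $\sup|h|$. This is von Neumann's inequality.

Let $t_k=\langle u_k,\xi\rangle$. For $u_k\ne u_l$, choose coordinates in which these two vectors are $(a,\pm b,0,\dots,0)$, with $0\le a<1$ and $a^2+b^2=1$. Then
$$\frac{1-t_k}{1-t_l}=\frac{1-w}{1+w},\qquad w=\frac{b\xi_2}{1-a\xi_1}.$$
By the first fact,
$$(\mathrm{Id}-aM_1)(\mathrm{Id}-aM_1)^*-b^2M_2M_2^*\succeq(a\,\mathrm{Id}-M_1)(a\,\mathrm{Id}-M_1)^*\succeq0.$$
So multiplication by $w$ is a contraction. By the second fact, for $y\ge0$, multiplication by $((1-t_k)/(1-t_l))^{\mathrm iy}$ has norm at most $e^{\pi y/2}$.

Since $\sum_k\omega_k=0$, the function $H=\prod_k(1-t_k)^{\mathrm i\omega_k}$ is a product of such factors whose parameters $y$ sum to $|\omega|/2$. Hence multiplication by $H$ has norm at most $e^{\pi|\omega|/4}$.

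The radial derivative of $W$ is
$$\sum_jj\langle c_j,\xi^{\otimes j}\rangle=-\sum_k\beta_k\cdot t_k(1-t_k)^{\alpha_k-1}\cdot H\prod_{l\ne k}(1-t_l)^{\alpha_l}.$$
Multiplication by the product over $l\ne k$ has norm at most $2$. The coefficient of $t^j$ in $t(1-t)^{\alpha_k-1}$ is $\prod_{1\le i<j}(1-\alpha_k/i)\le j^{-\alpha}$. Terms of degree at most $L$ in a product depend only on terms of degree at most $L$ in its factors. Therefore
$$\sum_{j\le L}j^2\|c_j\|^2=\mathcal O\big((1+|\omega|)^2e^{\pi|\omega|/2}L^{1-2\alpha}\big).$$
The range $L/2<j\le L$ thus contributes $\mathcal O((1+|\omega|)^2e^{\pi|\omega|/2}L^{-\alpha})$ to the sum in the claim. We conclude by summing over powers of two $L$ and noting that $c_0=1$. ∎

In particular, the series converges uniformly on the closed unit ball.

### D.3 One Perturbation Step

Consider a configuration of at most $n$ points. Let $I$ be a set of at least $n/(8\log n)$ indices whose masses lie in $[\tau,2\tau]$, where $\tau\le4/n$. We modify only these points, and all sums in this subsection run over $I$.

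**The subspace.** For a subspace $Y\subseteq\mathbb R^D$ with orthogonal complement $Z$, write $x_i=y_i+z_i$. Let $v_i=z_i/\|z_i\|$ if $\|z_i\|>\|x_i\|/n$, and $v_i=0$ otherwise.

**Claim 16.** *There is a subspace $Y$ with $\dim Y\lesssim\sqrt n$ and $\sum_iv_iv_i^T\preceq\sqrt n\,\mathrm{Id}$.*

*Proof.* Start with $Y=\{0\}$. While some unit vector $b\in Z$ has $\sum_i\langle b,v_i\rangle^2>\sqrt n$, add $b$ to $Y$. Consider
$$\sum_{i:\,x_i\ne0}\max\big\{\log(\|z_i\|^2/\|x_i\|^2),\,-2\log n-1\big\}.$$
Adding $b$ lowers the $i$-th term by at least $\langle b,v_i\rangle^2$. So there are at most $\sqrt n(2\log n+1)$ rounds. ∎

Fix this $Y$. If $v_i=0$ and $x_i\ne0$, replace $x_i$ by $\|x_i\|y_i/\|y_i\|$. By Lemma 7, this changes $f_C(x_i)$ by $\mathcal O(1/n)$. We can now write $R_i=R(x_i)$ and
$$\xi_i:=\xi_{R_i}(x_i)=\eta_i+\zeta_iv_i,\qquad\eta_i\in Y\oplus\mathbb R,\quad\zeta_i=R_i\|z_i\|/\vartheta(x_i).$$

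**The embedding.** Take orthonormal vectors $e_R$, one for each ring, and let
$$\Phi_i=e_{R_i}\otimes\bigoplus_{j\ge0}(j+1)^{-(1+\alpha)/2}\xi_i^{\otimes j}.$$
Then $\|\Phi_i\|\lesssim1$. Each tensor power of $(Y\oplus\mathbb R)\oplus Z$ splits into orthogonal summands. Group them according to whether they have zero, one, or at least two factors $Z$, and move the first one or two of these factors to the front. This isometry gives
$$\Phi_i=\Phi_i^0\oplus(v_i\otimes\Phi_i^1)\oplus(v_i\otimes v_i\otimes\Phi_i^2).$$
Here all $\|\Phi_i^a\|\lesssim1$, and $\Phi_i^1=\Phi_i^2=0$ if $v_i=0$.

Let $H^a$ be the Gram matrix of the $\Phi_i^a$, and define
$$P=H^1(H^1+\sqrt n\,\mathrm{Id})^{-1},\qquad Q=(P_{ij}\langle v_i,v_j\rangle)_{i,j}.$$
We have $0\preceq P\preceq\mathrm{Id}$ and $P\preceq H^1/\sqrt n$. Hence
$$\sum_jP_{ij}^2\le P_{ii}\lesssim n^{-1/2}.\tag{11}$$
By the Schur product theorem, $Q$ is positive semidefinite. Also, $\operatorname{tr}Q\lesssim\sqrt n$ and $\operatorname{tr}H^0\lesssim n$.

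**The random perturbation.** Sort $I$ by $\|x_i\|$, and cut it into $\lceil|I|/8\rceil$ consecutive blocks of at most eight indices. Let $\mathcal U\subseteq\mathbb R^I$ be the subspace orthogonal to

1. the vectors $(1)_i$ and $(1/q_i)_i$,
2. the restriction of $(\|x_i\|^2/\vartheta(x_i))_i$ to each block, and
3. the top $\lceil|I|/8\rceil$ eigenvectors of $H^0$ and of $Q$.

Then $\dim\mathcal U\ge|I|/2$. By the trace bounds, all $\sigma\in\mathcal U$ satisfy
$$\Big\|\sum_i\sigma_i\Phi_i^0\Big\|\lesssim\|\sigma\|,\qquad\|Q\sigma\|\lesssim n^{-1/2}\|\sigma\|.\tag{12}$$

Let $\sigma$ be standard Gaussian in $\mathcal U$. Define the displacements $d_i=\sum_jP_{ij}\sigma_jv_j\in Z$, and let $\Delta=\sum_j\sigma_j(Pe_j)v_j^T$ be the matrix with rows $d_i$. Note that $d_i=0$ if $v_i=0$. We have
$$\mathbb E\|\Delta\|\lesssim1,\qquad\mathbb E\sum_i\|d_i\|^4\le3\sum_iP_{ii}^2\lesssim1.\tag{13}$$
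The first bound follows from Lemma 9, (11) and Claim 16. The second holds because $d_i$ is Gaussian with $\mathbb E\|d_i\|^2\le P_{ii}$.

**The error of a wave.** For a wave $W$, let $g_i(W)=\zeta_iP_Z\nabla W(\eta_i)$, understood as $0$ if $\zeta_i=0$. Since $\eta_i+\zeta_iv$ is a unit vector for every unit $v\in Z$, we have $\zeta_i\|P_Zu_k\|\le1-\langle u_k,\eta_i\rangle$. Differentiating the product that defines $W$ therefore gives
$$\|g_i(W)\|\le2(1+|\omega|),\qquad g_i(W)\in\operatorname{span}_{\mathbb C}\{P_Zu_k\}_k.\tag{14}$$
For a ring $R$, define
$$\mathcal E(R,W)=\sum_{i:\,R_i=R}\big(\sigma_iW(\xi_i)-\langle g_i(W),d_i\rangle\big).$$
Let $\mathcal E_\omega$ be the supremum of $|\mathcal E(R,W)|$ over all rings and all waves of frequency $\omega$.

**Claim 17.** $\mathbb E\,\mathcal E_\omega\lesssim(1+|\omega|)\min\{\sqrt n,\ n^{1/4}e^{\pi|\omega|/4}\}$.

*Proof. First bound.* Let $b_{ik}=\mathbf 1[R_i=R](1-\langle u_k,\xi_i\rangle)^\alpha$. Then $\mathbf 1[R_i=R]\,W(\xi_i)=\Psi((b_{ik})_k)$, where $\Psi(b)=\prod_kb_k^{\beta_k/\alpha}$. On $[0,2^\alpha]^\ell$, the function $\Psi$ has Lipschitz constant at most $2(1+|\omega|)/\alpha$, and $\Psi(0)=0$.

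The absolute values of the Taylor coefficients of $(1-t)^\alpha$ sum to $2$. For independent standard Gaussians $\chi_i$, it follows that
$$\mathbb E\sup_{R,u_k}\Big|\sum_i\chi_ib_{ik}\Big|\le2\sup_j\mathbb E\Big\|\sum_i\chi_i\,e_{R_i}\otimes\xi_i^{\otimes j}\Big\|\le2\sqrt n.$$
Use Lemma 9 to replace $\sigma$ by $\chi$. Then apply the Sudakov–Fernique inequality to the real and imaginary parts of $\sum_i\chi_i\Psi((b_{ik})_k)$. As the comparison process, take $\sum_{i,k}\chi_{ik}b_{ik}$ times the Lipschitz constant. This bounds the expected supremum of $|\sum_{R_i=R}\sigma_iW(\xi_i)|$ by $\lesssim(1+|\omega|)\sqrt n$.

By (14) and Cauchy–Schwarz, the remaining part of $\mathcal E(R,W)$ has modulus at most $2(1+|\omega|)\sqrt{Kn}\,\|\Delta\|$. Now use (13).

*Second bound.* Let $B=(1+|\omega|)e^{\pi|\omega|/4}$ and $c=e_R\otimes\bigoplus_j(j+1)^{(1+\alpha)/2}c_j$. By Claim 15, $\|c\|\lesssim B$. Split $c=c^0\oplus c^1\oplus c^2$ in the same way as $\Phi_i$. For $R_i=R$ and $v\in Z$,
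$$\langle c,\Phi_i\rangle=W(\xi_i),\qquad\langle c^0,\Phi_i^0\rangle=W(\eta_i),\qquad\langle c^1,v\otimes\Phi_i^1\rangle=\langle g_i(W),v\rangle.$$
For $R_i\ne R$, all three pairings vanish. With $\tilde\Phi_j^1=\Phi_j^1-\sum_iP_{ij}\Phi_i^1$, we obtain
$$\mathcal E(R,W)=\Big\langle c^0,\sum_i\sigma_i\Phi_i^0\Big\rangle+\Big\langle c^1,\sum_i\sigma_iv_i\otimes\tilde\Phi_i^1\Big\rangle+\Big\langle c^2,\sum_i\sigma_iv_i\otimes(v_i\otimes\Phi_i^2)\Big\rangle.$$

For fixed $R$ and $W$, the first term is Gaussian with standard deviation $\lesssim B$, by (12). It depends only on the ring and on the projections of the $u_k$ onto $Y\oplus\mathbb R$. At most $n$ rings are occupied. Choose a family of waves whose projections form an $n^{-2/\alpha}$-net of all possible projections. By Claim 16, the logarithm of its size can be taken $\lesssim\sqrt n$. The Lipschitz bound for $\Psi$ shows that passing to the net changes each $W(\eta_i)$ by $\lesssim(1+|\omega|)n^{-2}$. So the first term has expected supremum $\lesssim Bn^{1/4}$.

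Regard the tensors in the other two terms as matrices whose rows are indexed by the first factor $Z$. Each $c_j$ lies in the $j$-th tensor power of $\operatorname{span}_{\mathbb C}\{u_k\}$. Hence $c^1$ and $c^2$ have rank at most $K$, and so nuclear norm $\lesssim B$. It remains to bound the operator norms of the two random matrices, which do not depend on $R$ or $W$.

The Gram matrix of the $\tilde\Phi_i^1$ is $(\mathrm{Id}-P)H^1(\mathrm{Id}-P)$. It is bounded above both by $H^1$ and by $\sqrt n\,\mathrm{Id}$. The Gram matrix of the $v_i\otimes\Phi_i^2$ has norm $\lesssim\sqrt n$, by Claim 16 and the Schur product theorem. All these vectors have norm $\lesssim1$. By Lemma 9 and Claim 16, both random matrices have expected norm $\lesssim n^{1/4}$. ∎

Let $\Theta=\int\bar\kappa(\omega)\mathcal E_\omega\,d\omega$. The two bounds in Claim 17 meet at $|\omega|=(\log n)/\pi$. The frequencies below this point have volume $\lesssim1$, and there the expected integrand is $\lesssim\max\{n^{1/4},n^{(1-\rho)/2}\}$. The remaining frequencies contribute $\lesssim n^{(1-\rho)/2}$, by the exponential decay of $\bar\kappa$. Thus
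$$\mathbb E\,\Theta\lesssim\max\{n^{1/4},n^{1-m/2}\}=n^{1-1/\gamma}.$$
By Markov's inequality and Gaussian tail bounds, we can fix $\sigma\in\mathcal U$ such that
$$\frac{|I|}4\le\|\sigma\|^2\le2|I|,\quad\|\sigma\|_\infty\le\log n,\quad\|\Delta\|\lesssim1,\quad\sum_i\|d_i\|^4\lesssim1,\quad\Theta\lesssim n^{1-1/\gamma}.\tag{15}$$

**Construction 18 (Perturbation).** Let $t=\tau/(2\log n)$. For each $i\in I$:

1. Set $q_i'=q_i+t\sigma_i$.
2. If $v_i=0$, set $v_i'=0$. Otherwise let $v_i'\in Z$ be the unit vector in the direction of $v_i-td_i/q_i'$, or any unit vector of $Z$ if this vector is zero.
3. Set $x_i'=y_i+\|z_i\|v_i'$.

This preserves the norm of every point and, by the definition of $\mathcal U$, the total mass. Moreover, $q_i/2\le q_i'\le3\tau$.

### D.4 Analysis

Fix $C$. Let $L=\operatorname{span}\{P_Z\mu_k\}_k$, and write $\|v\|_L=\|P_Lv\|$. For $i\in I$ in an active ring $R$, and for $v\in Z$ with $\|v\|\le1$, let
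$$\psi_i(v)=F_{C_R,R}(\eta_i+\zeta_iv).$$
Then $f_{C_R}(x_i)=\psi_i(v_i)$ and $f_{C_R}(x_i')=\psi_i(v_i')$.

**Claim 19.** *For all $v,v'$ in the unit ball of $Z$,*
$$\psi_i(v')-\psi_i(v)=\langle\nabla\psi_i(0),v'-v\rangle+\mathcal O\big((\|v\|_L+\|v'\|_L)\,\|v'-v\|_L\big).$$

*Proof.* We may assume $z_i\ne0$. Place the means in $\mathbb R^D\times\{0\}$, and let
$$x(v)=\big(y_i+\|z_i\|v,\ \|z_i\|\sqrt{1-\|v\|^2}\big).$$
The squared distances from $x(v)$ to the means are affine in $v$. For unit $v$ they are given by (8). Hence $\psi_i(v)=\phi_{x(v)}(C_R)/(\vartheta(x_i)\Lambda)$ on the whole ball. For $\|v\|<1$, Lemma 7 gives
$$\nabla\psi_i(v)=-\frac{2\|z_i\|}{\vartheta(x_i)\Lambda}\sum_kr_k^mP_Z\mu_k=\frac{\|z_i\|}{\vartheta(x_i)\Lambda}\Big(P_Z\nabla\phi_{x(v)}-2\|z_i\|\,v\sum_kr_k^m\Big).$$
The segment from $x(0)$ to $x(v)$ avoids the means and has length at most $2\|z_i\|\|v\|$. By the Hessian bound and $\|z_i\|^2\le\vartheta(x_i)\Lambda$, we obtain $\|\nabla\psi_i(v)-\nabla\psi_i(0)\|=\mathcal O(\|v\|)$.

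Since $\psi_i(v)=\psi_i(P_Lv)$, the claim follows by integrating from $P_Lv$ to $P_Lv'$. Continuity covers the boundary of the ball. ∎

**Claim 20.** *The step in Section D.3 moves the configuration by a distance $\lesssim n^{-1/\gamma}$. It lowers $\sum_i\log q_i$ by $\Omega(n/\log^3n)$.*

*Proof.* Write $v_i'=v_i-td_i/q_i'+\varrho_iv_i'$, where $\varrho_i=1-\|v_i-td_i/q_i'\|$ if $v_i\ne0$, and $\varrho_i=0$ otherwise. Since $t\le q_i'$ and $\langle v_i,d_i\rangle=(Q\sigma)_i$, we have $|\varrho_i|\le2|(Q\sigma)_i|+\|d_i\|^2$. Now (12), (15), Claim 16 and $\dim L\le K$ give
$$\sum_i\varrho_i^2\lesssim1,\qquad\sum_i\|v_i'-v_i\|_L^2\lesssim1,\qquad\sum_i\big(\|v_i\|_L^2+\|v_i'\|_L^2\big)\lesssim\sqrt n.\tag{16}$$

We bound the change caused by each term of (9). The last term contributes $\mathcal O(1/n)$. For the first term, every block on which $h_C$ is constant contributes zero, by the definition of $\mathcal U$. The other $\mathcal O(1)$ blocks contribute $\mathcal O(\tau)$.

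For $i$ in an active ring, Claim 19 gives
$$\begin{aligned}q_i'\psi_i(v_i')-q_i\psi_i(v_i)={}&t\big(\sigma_i\psi_i(v_i)-\langle\nabla\psi_i(0),d_i\rangle\big)+q_i'\varrho_i\langle\nabla\psi_i(0),v_i'\rangle\\&+\mathcal O\big(\tau(\|v_i\|_L+\|v_i'\|_L)\|v_i'-v_i\|_L\big).\end{aligned}$$
Differentiating (10) under the integral shows that $\nabla\psi_i(0)=\int\kappa(\omega)g_i(W_\omega)\,d\omega$. So, over one ring $R$, the first summands add up to $t\int\kappa(\omega)\mathcal E(R,W_\omega)\,d\omega$. Over all active rings their total is $\lesssim\tau\Theta$ in absolute value.

The vector $\nabla\psi_i(0)$ lies in $L$ and, by (14), has norm $\lesssim1$. By (16) and Cauchy–Schwarz, the remaining summands contribute $\lesssim\tau n^{1/4}$. Since $\tau\le4/n$, the distance bound follows from (15).

Finally, $\log(1+a)\le a-a^2/4$ for $|a|\le1/2$, and $\sum_i\sigma_i/q_i=0$. Thus $\sum_i\log q_i$ falls by at least $t^2\|\sigma\|^2/(16\tau^2)=\Omega(n/\log^3n)$. ∎

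**Claim 21.** *Every configuration of $n$ points is within distance $\lesssim n^{-1/\gamma}$ of one with at most $n/2$ points.*

*Proof.* Repeat the following. Delete all points of mass less than $n^{-2}$, and stop if at most $n/2$ points remain. Otherwise at least $n/4$ masses lie in $[n^{-2},4/n]$. Some dyadic class of these masses gives a set $I$ as required in Section D.3. Apply the perturbation step to it.

The sum of $\log(2n^2q_i)$ over the current points is $\mathcal O(n\log n)$ after the first deletions. From then on all its terms are nonnegative, so deletions do not increase it. By Claim 20, there are $\mathcal O(\log^4n)$ steps. All deletions together cost a distance of at most $2/n$. ∎

*Proof of Theorem 6.* Let $\epsilon'=\epsilon/(25K^\rho)$. Partition $X$ according to an optimal $K$-means solution. Let the $j$-th cluster have total weight $w_j$, centroid $c_j$ and $1$-means cost $E_j$. If $E_j=0$, a single point represents the cluster exactly.

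Otherwise, translate and scale so that $c_j=0$ and $E_j=w_j$. Then $M=\sum w\,\vartheta(x)\le5w_j$, where the sum runs over the cluster. The masses $w\,\vartheta(x)/M$ define a configuration. Apply Claim 21 until at most $n_0$ points remain. The sizes decrease at least geometrically, so the total distance is at most $n_0^{-1/\gamma}\log^{\mathcal O(1)}n_0$. This is at most $\epsilon'$ for some $n_0=\epsilon^{-\gamma}\log^{\mathcal O(1)}(1/\epsilon)$.

Give each remaining point the weight $Mq_i/\vartheta(x_i)>0$. For every $C$, the cost of the cluster has changed by at most $\epsilon'M\Lambda$. In the original coordinates, this is at most
$$5\epsilon'\big(E_j+w_j\,d(c_j,C)^2\big).$$

Let $S$ be the union of these weighted sets. By optimality, $\sum_jE_j\le\mathrm{km}_X(C)$. By the triangle inequality, $\sum_jw_j\,d(c_j,C)^2\le2\sum_jE_j+2\,\mathrm{km}_X(C)$. Using (1), we conclude that
$$|\phi_S(C)-\phi_X(C)|\le25\epsilon'\,\mathrm{km}_X(C)\le\epsilon\,\phi_X(C).$$
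Since $|S|\le Kn_0$, the theorem follows. ∎
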